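# Empirical processes indexed by the dilates of a smooth function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the laws on the real line for which, under i.i.d. sampling, the empirical process indexed by $x\mapsto\psi(tx)$, $0\le t\le1$, converges weakly for every bounded $\psi$ with a bounded continuous derivative. They are the mixtures of a law satisfying the Giné–Zinn condition and a law satisfying the logarithmic tail condition of Salem and Zygmund. One fixed $\psi$ is extremal, up to constants, for all laws and all sample sizes. If $\psi$ is in addition periodic and nonconstant, the process converges for exactly the same laws as the empirical characteristic function process. The latter converges after every Lipschitz transformation of the data if and only if an observation is distributed as the sum of two, possibly dependent, variables of the above two kinds.

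*AMS Subj. Class.:* 60F17, 60E10, 62G30

*Keywords:* empirical process, invariance principle, dilates, empirical characteristic function

## 0. Introduction

Consider independent real random variables $\xi_1,\xi_2,\dots$ with common law $\mu$. Write $\mu_n$ for the empirical measure of the first $n$ of them, and
$$\alpha_n(f)=n^{1/2}\Big(\int f\,d\mu_n-\int f\,d\mu\Big).$$
We say that the *invariance principle* holds for a family $\{f_t:0\le t\le1\}$ if the processes $t\mapsto\alpha_n(f_t)$ converge in distribution in $C[0,1]$. The limit is then Gaussian.

Stute [12] proved an invariance principle for classes of functions which are uniformly bounded together with their derivatives. He assumed a regular density and, roughly, a little more than two moments. His two applications were the bounded Lipschitz distance and the empirical characteristic function.

The exact condition is known for both applications. Giné and Zinn [5] showed that the bounded Lipschitz ball is a Donsker class if and only if
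$$\sum_{j\in\mathbb Z}\mu\big([j,j+1)\big)^{1/2}<\infty. \tag{0.1}$$
See [14] for extensions. For $f_t(x)=e^{itx}$, Csörgő [4] and Marcus [8] showed that convergence is equivalent to sample continuity of the Gaussian limit. A sufficient condition, which goes back to Salem and Zygmund [11], is
$$\sum_{k\ge1}\Big(\frac{\mu(|x|>2^k)}{k}\Big)^{1/2}<\infty. \tag{0.2}$$
It holds as soon as $E(\log^+|\xi_1|)^{1+\varepsilon}<\infty$ for some $\varepsilon>0$. Densities with decreasing tails are treated in [15].

Stute attributes the weaker assumptions of [4] to the use of special properties of the exponential. This suggests a question which does not seem to have been asked: *what is needed of $\mu$ if $e^{itx}$ is replaced by $\psi(tx)$, with $\psi$ an arbitrary smooth function?* We take $\psi$ from the space $C_b^1$ of bounded complex functions with a bounded continuous derivative. Such families occur, for instance, as estimating functions for a scale parameter.

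In Section 1 we show that the invariance principle holds for all $\psi\in C_b^1$ if and only if $\mu$ is a **mixture** of a law satisfying (0.1) and a law satisfying (0.2). Thus the conditions belonging to the two applications of [12] together exhaust all possibilities. A single function $\psi^*$ fails for every other law, and we find the order of its expected supremum for every $\mu$ and $n$.

Section 2 shows that the only relevant property of the exponential is its periodicity. All nonconstant periodic $\psi\in C_b^1$ obey the same criterion, whereas the almost periodic ones, taken together, are as bad as all of $C_b^1$.

In Section 3 we keep the exponential and transform the data. The invariance principle holds for $\{e^{itg}\}$, for every Lipschitz $g$, if and only if $\mu$ is the law of a **sum** of two possibly dependent variables satisfying (0.1) and (0.2), respectively. This condition lies strictly between the mixture condition and that of Marcus.

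The sufficiency of the two conditions could also be deduced from [5], [8] and the bracketing theorem of [10]. The new points are their necessity, the function $\psi^*$, the comparison in Section 2, and the explicit two-sided bounds. General two-sided bounds for empirical processes [13] are expressed through decompositions of the index class, and do not by themselves give a condition on $\mu$.

## 1. The invariance principle

We consider families of complex functions for which, with some $\Lambda<\infty$ and for all $s,t\in[0,1]$ and $x,y\in\mathbb R$,

(i) $|f_t(x)|\le1$,

(ii) $|f_s(x)-f_t(x)|\le\Lambda(1+|x|)|s-t|$,

(iii) $|f_t(x)-f_t(y)|\le\Lambda|x-y|$.

The dilates $\psi(t\,\cdot)$ of any $\psi\in C_b^1$ are of this kind, up to a constant factor. Put
$$\Delta_n=E\sup_t|\alpha_n(f_t)|,$$
and write $\Delta_n(\psi)$ in the case of dilates. Changing one observation changes the supremum by at most $2n^{-1/2}$, so its variance is at most 2 by the Efron–Stein inequality. Hence the suprema are stochastically bounded if and only if $\sup_n\Delta_n<\infty$.

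The intervals $[j,j+1)$, $j\in\mathbb Z$, will be called *cells*. For $J\subset\mathbb Z$ and $k\ge1$ let
$$U_J=\bigcup_{j\in J}[j,j+1),\qquad V_k=[-2^k,2^k],$$
and define
$$q_k=\min_{|J|\le k}\mu\big(\mathbb R\setminus(U_J\cup V_k)\big). \tag{1.1}$$
For any nonincreasing sequence $q$ in $[0,1]$ put
$$S_n(q)=1+\sum_{k:\,k\le nq_k}(q_k/k)^{1/2},\qquad S(q)=1+\sum_{k\ge1}(q_k/k)^{1/2},$$
so that $S_n(q)\uparrow S(q)$. Constants denoted by $C$ never depend on $\mu$, $n$ or $k$.

**Theorem 1.1.** *There is a real function $\psi^*$, with $|\psi^*|\le1$ and bounded derivatives of all orders, such that for every law $\mu$ the following are equivalent:*

*(a) The invariance principle holds for every family satisfying (i)–(iii), in particular for the dilates of every $\psi\in C_b^1$.*

*(b) The sequence $\sup_t|\alpha_n(\psi^*(t\,\cdot))|$ is stochastically bounded.*

*(c) $\mu=\mu'+\mu''$, where $\mu'$ and $\mu''$ are nonnegative measures satisfying (0.1) and (0.2), respectively.*

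*Moreover, with $q$ as in (1.1), for all $\mu$ and $n$,*
$$\Delta_n\le C(\Lambda)\,S_n(q)\quad\text{under (i)–(iii)},\qquad S_n(q)\le C\big(1+\Delta_n(\psi^*)\big). \tag{1.2}$$

Some comments are in order. Neither component in (c) can be omitted. The Cauchy law satisfies (0.2) but not (0.1). The law with mass $2^{-m}$ at $2^{4^m}$, $m\ge1$, satisfies (0.1) but not (0.2).

The bounds (1.2) also describe the divergent case. If $\mu$ has a density of order $|x|^{-1}(\log|x|)^{-1-\gamma}$ at infinity, then $q_k\asymp k^{-\gamma}$. Thus $\Delta_n(\psi^*)$ is bounded for $\gamma>1$, of order $\log n$ for $\gamma=1$, and of order $n^{(1-\gamma)/(2+2\gamma)}$ for $0<\gamma<1$.

To construct $\psi^*$, fix an even $C^\infty$ function $\kappa\ge0$ vanishing outside $(-1,1)$, with $\sum_j\kappa(y-j)=1$. Put
$$\psi^*(y)=\sum_{j\in\mathbb Z}\eta_j\,\kappa(y-j), \tag{1.3}$$
where the $\eta_j$ are independent fair signs. We shall see that almost every realization works. The exceptional null set does not depend on $\mu$.

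The following notation will be used for any nonincreasing sequence $q$ in $[0,1]$. Let $Q_m=q_{2^m}$ and $Q_{-1}=1$, and let $M$ be the least $m\ge0$ with $nQ_m<2^m$. Grouping terms dyadically gives, within a factor 2,
$$S_n(q)\asymp1+\sum_{0\le m<M}(2^mQ_m)^{1/2}, \tag{1.4}$$
and likewise for $S(q)$ with the full sum. Given Borel sets $E_k$ with $\mu(E_k^c)\le q_k$, put
$$A_m=E_{2^m}\setminus\bigcup_{l<m}E_{2^l},\qquad\text{so that}\quad\mu(A_m)\le Q_{m-1}. \tag{1.5}$$
If $S(q)<\infty$, these disjoint sets carry $\mu$, and $\sum_m(2^m\mu(A_m))^{1/2}<\infty$.

**Lemma 1.2.** *With $q$ as in (1.1), condition (c) is equivalent to $S(q)<\infty$.*

**Proof.** Let $S(q)<\infty$, and let $E_k=U_{J_k}\cup V_k$ attain (1.1). Let $\mu'$ be the restriction of $\mu$ to $\bigcup_m(A_m\cap U_{J_{2^m}})$, and put $\mu''=\mu-\mu'$. By the Cauchy–Schwarz inequality,
$$\sum_j\mu'([j,j+1))^{1/2}\le\sum_m(2^m\mu(A_m))^{1/2}<\infty.$$
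Furthermore,
$$\sum_m2^{m/2}\mu''(|x|>2^{2^m})^{1/2}\le\sum_m2^{m/2}\sum_{l\ge m}\mu(A_l)^{1/2}<\infty,$$
which is (0.2) for $\mu''$.

Conversely, assume (c). Let $w_1\ge w_2\ge\cdots$ be the $\mu'$-masses of the cells, and put $w_k'=\sum_{j>k}w_j$. Since $w'_{2^m}\le\sum_{l\ge m}2^lw_{2^l}$,
$$\sum_m(2^mw'_{2^m})^{1/2}\le C\sum_l2^lw_{2^l}^{1/2}\le C\sum_jw_j^{1/2}<\infty.$$
Now use $q_k\le w'_k+\mu''(V_k^c)$. □

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs. We use the standard inequalities for such sums (symmetrization, contraction, Khintchine's inequality and Dudley's entropy bound) as given in [6]. For a fixed constant $a$, call $A\subset\mathbb R$ *$k$-simple* for the family $\{f_t\}$ if
$$E\sup_t\Big|\sum_{i\le r}\varepsilon_if_t(x_i)\Big|\le a(kr)^{1/2}\qquad\text{for all } r \text{ and all } x_1,\dots,x_r\in A.$$
By Dudley's bound this holds, with $a$ depending only on $a'$, if the covering numbers of the family in the supremum norm on $A$ satisfy
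$$\log N_A(\epsilon)\le a'k/\epsilon,\qquad0<\epsilon\le1. \tag{1.6}$$

**Lemma 1.3.** *Assume (i) and (ii).*

*(1) If $\mu$ is carried by disjoint $k_m$-simple Borel sets $A_m$ with $\sum_m(k_m\mu(A_m))^{1/2}<\infty$, the invariance principle holds.*

*(2) Let $q$ be nonincreasing in $[0,1]$. Suppose that for every $k$ there is a $k$-simple Borel set $E_k$ with $\mu(E_k^c)\le q_k$. Then $\Delta_n\le C(a)S_n(q)$, and the invariance principle holds if $S(q)<\infty$.*

**Proof.** For a $k$-simple set $A$, symmetrization and Jensen's inequality give
$$E\sup_t|\alpha_n(f_t1_A)|\le2a(k\mu(A))^{1/2}. \tag{1.7}$$
In case (1) it follows that
$$\sup_nE\sup_t|\alpha_n(f_t1_{\{|x|>R\}})|\le2a\sum_m\big(k_m\,\mu(A_m\setminus[-R,R])\big)^{1/2},$$
which tends to zero as $R\to\infty$. For fixed $R$, the increments of $\alpha_n(f_t1_{[-R,R]})$ have second moment at most $\Lambda^2(1+R)^2|s-t|^2$. These processes are therefore tight [2, Theorem 12.3], and hence so are the original ones. The central limit theorem gives convergence of the finite-dimensional distributions.

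For (2), apply (1.7) to the sets $A_0,\dots,A_M$ of (1.5). The rest of the line has mass at most $Q_M$, and contributes at most
$$2n^{1/2}Q_M\le2(2^MQ_{M-1})^{1/2}.$$
The bound follows from (1.4), and the last assertion follows from (1). □

For lower bounds we need two deep results. Let $T\subset\mathbb R^d$ be bounded, and put $b=E\sup_{v\in T}\sum_i\varepsilon_iv_i$. The theorem of Bednorz and Latała [1, Theorem 1.1], combined with Talagrand's majorizing measure theorem (see [13] or [1, (1)]), gives the following. Each $v\in T$ can be written as $v'+v''$, and there are sets $T_m\subset\mathbb R^d$ of at most $2^{2^m}$ points, such that for all $v\in T$
$$\|v'\|_1\le Lb,\qquad\sum_{m\ge0}2^{m/2}\operatorname{dist}(v'',T_m)\le Lb. \tag{1.8}$$
Here $L$ is universal and distances are Euclidean.

With a view to Section 3, we allow the family to depend measurably on an auxiliary random variable $\omega$, independent of the sample. Then $\Delta_n=\Delta_n(\omega)$. Given a probability measure $\nu$ on $[0,1]$, let $\Pi$ be the law of $(\omega,s,t)$, where the three components are independent and $s,t$ have law $\nu$. Put
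$$\sigma^2=\sigma^2(\omega,s,t)=\int|f_s-f_t|^2\,d\mu.$$
The next proof follows Fernique's idea of integrating a chaining bound against a measure on the index set.

**Lemma 1.4.** *Assume (i) and (ii), and let $q$ be nonincreasing in $[0,1]$. Suppose that, for some $a\ge1$,*
$$\Pi(\sigma^2\le q_k/a)\le ae^{-k/a}\qquad\text{whenever }q_k>0. \tag{1.9}$$
*Then $S_n(q)\le C(a)(1+E\Delta_n(\omega))$. If $S(q)=\infty$, then $\sup_n\Delta_n(\omega)=\infty$ for almost every $\omega$.*

**Proof.** Regard $v_t=(f_t(\xi_i))_{i\le n}$ as a point of the cube $[-1,1]^{2n}$. For fixed $\omega$ and a fixed sample, apply (1.8) to $T=\{v_t\}$.

Let $\pi$ be the nearest-point projection onto the cube. Each coordinate of $v_t-\pi v_t''$ is bounded in modulus both by 2 and by the modulus of the corresponding coordinate of $v_t'$. Hence $|v_t-\pi v_t''|^2\le2Lb$. Replacing $T_m$ by $\pi T_m$, we obtain
$$\sum_m2^{m/2}\big(\operatorname{dist}(v_t,T_m)-(2Lb)^{1/2}\big)_+\le Lb\qquad\text{for all }t. \tag{1.10}$$

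For $m<M$ put $d_m=(nQ_m/(8a))^{1/2}$ and
$$W_m=\nu\otimes\nu\{(s,t):|v_s-v_t|\le2d_m\}.$$
Suppose that $\sigma^2>Q_m/a$. Then $|v_s-v_t|^2$ is a sum of independent variables in $[0,4]$, and its mean exceeds $8d_m^2\ge2^m/a$. By Chernoff's bound, it is at most $4d_m^2$ with probability at most $\exp(-2^m/(32a))$. Together with (1.9), this gives
$$EW_m\le(a+1)\exp(-2^m/(32a)).$$

Let $\Omega_l$ be the event that $W_m\le\exp(-2^m/(64a))$ for all $l\le m<M$. By Markov's inequality $P(\Omega_l)\ge1-\delta_l$, where $\delta_l$ depends only on $a$ and $l$, and tends to zero as $l\to\infty$.

Fix $m_0$ with $2^{m_0}\ge192a$, and let $l\ge m_0$. On $\Omega_l$ we have $2^{2^{m-m_0}}W_m\le1/4$ for $l\le m<M$. The set
$$\{t:\operatorname{dist}(v_t,T_{m-m_0})\le d_m\}$$
splits into at most $2^{2^{m-m_0}}$ pieces, on each of which $|v_s-v_t|\le2d_m$. By the Cauchy–Schwarz inequality its $\nu$-measure is at most $1/2$. Integrating (1.10) therefore gives
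$$\sum_{l\le m<M}2^{m/2}\big(d_m-(2Lb)^{1/2}\big)_+\le Cb.$$

Thus the indices with $d_m^2\ge8Lb$ contribute at most $Cb$ to $\sum_{l\le m<M}2^{m/2}d_m$. The remaining indices satisfy $2^m\le8ad_m^2\le64aLb$, so summing a geometric series shows that they too contribute at most $Cb$. By (1.4),
$$S_n(q)\le C\big(2^{l/2}+n^{-1/2}b\big)\qquad\text{on }\Omega_l. \tag{1.11}$$

The reverse symmetrization inequality, applied to real and imaginary parts, gives
$$E(n^{-1/2}b\mid\omega)\le4\Delta_n(\omega)+2.$$
Choosing $l$ with $\delta_l\le1/2$ proves the first assertion. If $S(q)=\infty$, then $n^{-1/2}b\to\infty$ in probability by (1.11). The last display then shows that $\{\sup_n\Delta_n(\omega)\le R\}$ has probability zero for every $R$. □

To verify (1.9) we use an averaging argument of the kind familiar from Chang's lemma on large Fourier coefficients [3].

**Lemma 1.5.** *Suppose that, for each $k$, every Borel set $E$ with $\mu(E^c)<q_k$ contains points $x_1,\dots,x_N$, $N\le k$, such that*
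$$\int\exp\Big(-\sum_{i\le N}|f_s(x_i)-f_t(x_i)|^2\Big)d\Pi\le ae^{-k/a}. \tag{1.12}$$
*Then (1.9) holds with $4a$ in place of $a$.*

**Proof.** Let $q_k>0$ and $B=\{\sigma^2\le q_k/(4a)\}$. We may assume $\Pi(B)>0$. Let $h(x)$ be the $\Pi$-average of $|f_s(x)-f_t(x)|^2$ over $B$. Then $\int h\,d\mu\le q_k/(4a)$, so the set $E=\{h\le1/(2a)\}$ satisfies $\mu(E^c)\le q_k/2$.

Choose points of $E$ as in the hypothesis. By Jensen's inequality, the integral in (1.12) is at least $\Pi(B)e^{-k/(2a)}$. Hence $\Pi(B)\le ae^{-k/(2a)}$. □

The next lemma is what makes one function work for all laws. Its points may have very different magnitudes, so we cannot take a union bound over all configurations at once. We remove them one at a time instead, beginning with the largest.

**Lemma 1.6.** *Let $\nu$ be uniform on $[\frac12,1]$, and put $\rho=(3+e^{-1})/4$. For almost every realization of (1.3) there is a $k_0$ with the following property. Let $k\ge k_0$ and $N\le k$. Let $x_1,\dots,x_N$ have the same sign, moduli greater than $2^k$, and mutual distances at least 4. Then for all real $c_1,\dots,c_N$,*
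$$\int\exp\Big(-\sum_{i\le N}(\psi^*(sx_i)-c_i)^2\Big)\nu(ds)\le\rho^N+\frac{2^{1-k/4}}{1-\rho}.$$

**Proof.** By symmetry it suffices to treat positive points. For $\theta=\pm1$ put
$$u_\theta(y)=\exp\big(-\max(\theta\psi^*(y),0)^2\big),\qquad\bar u_\theta(y)=u_\theta(y)-Eu_\theta(y).$$
These functions are bounded by 1 in modulus and have a nonrandom Lipschitz bound. On $[j,j+1)$ the function $\psi^*$ is a convex combination of $\eta_j$ and $\eta_{j+1}$. Hence $P(\psi^*(y)=\theta)\ge1/4$ and $Eu_\theta(y)\le\rho$ for every $y$.

Let $R=2^m$. Consider $r\le m$, signs $\theta_1,\dots,\theta_r$, and points satisfying
$$R\le x_r<2R,\qquad0\le x_i\le x_r-4\quad(i<r). \tag{1.13}$$
We claim that almost surely, for all large $m$ and all such data, the integral
$$D=\int\bar u_{\theta_r}(sx_r)\prod_{i<r}u_{\theta_i}(sx_i)\,\nu(ds)$$
satisfies $|D|\le2R^{-1/4}$.

First fix the data. Write $D=\sum_{0\le j<2R}D_j$, where $D_j$ is the integral over $\{s:j\le sx_r<j+1\}$. Then $|D_j|\le2/R$.

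For such $s$ and for $i<r$ we have $sx_i\le sx_r-2<j-1$. The product over $i<r$ therefore depends only on the signs $\eta_l$ with $l\le j-1$. The remaining factor is a centered function of $\eta_j$ and $\eta_{j+1}$. Consequently the even-numbered and the odd-numbered $D_j$ form two martingale difference sequences of length $R$. Azuma's inequality gives
$$P(|D|>R^{-1/4})\le4\exp(-R^{1/2}/32).$$

There are at most $m(4R^2)^m=e^{O(m^2)}$ choices of data with all $x_i\in R^{-1}\mathbb Z$. By the Borel–Cantelli lemma, almost surely $|D|\le R^{-1/4}$ for all of them once $m$ is large. Rounding arbitrary points down to this grid preserves (1.13) and changes $D$ by at most $Cm/R$. This proves the claim.

Now order the points of the lemma increasingly. Choose $\theta_i$ with $\theta_ic_i\le0$, so that
$$\exp\big(-(\psi^*(y)-c_i)^2\big)\le u_{\theta_i}(y).$$
Put $I_r=\int\prod_{i\le r}u_{\theta_i}(sx_i)\,\nu(ds)$, with $I_0=1$. For each $r\le N$, condition (1.13) holds with some $m\ge k\ge r$. For large $k$ the claim thus gives
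$$I_r\le\rho I_{r-1}+2^{1-k/4},$$
and iteration completes the proof. □

**Proof of Theorem 1.1.** On a single cell, the functions satisfying (i) and (iii) have $\epsilon$-entropy at most $C(\Lambda)/\epsilon$. On $V_k$, condition (ii) bounds the entropy of the family by $\log(2+\Lambda(1+2^k)/\epsilon)$. So $U_J\cup V_k$ satisfies (1.6) whenever $|J|\le k$. Lemmas 1.2 and 1.3 now give the upper bound in (1.2) and the implication (c) ⇒ (a). The implication (a) ⇒ (b) is clear.

Fix a realization $\psi^*$ as in Lemma 1.6, and let $\mu(E^c)<q_k$. By (1.1), the set $E\setminus V_k$ meets more than $k$ cells. Sort these cells by their sign and by their index modulo 5. We find $N=\lceil k/10\rceil$ points of $E\setminus V_k$ with the same sign and mutual distances at least 4.

Apply Lemma 1.6 with $c_i=\psi^*(tx_i)$, and integrate in $t$. This gives (1.12) for $k\ge k_0$, and for all $k$ after enlarging $a$. The constant $a$ does not depend on $\mu$. Lemmas 1.5 and 1.4 yield the second bound in (1.2). In particular (b) implies $S(q)<\infty$, which is (c). □

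## 2. Periodic and almost periodic functions

We now compare individual functions with $e(y)=e^{iy}$. Almost periodicity is meant in Bohr's sense, that is, uniform approximability by trigonometric polynomials with arbitrary real frequencies.

**Theorem 2.1.** *Let $\psi,\chi\in C_b^1$, where $\psi$ is almost periodic and nonconstant, and $\chi$ is periodic. Then, for all $\mu$ and $n$,*
$$\Delta_n(\chi)\le C(\psi,\chi)\big(1+\Delta_n(\psi)\big).$$
*If $\sup_n\Delta_n(\psi)<\infty$, the invariance principle holds for the dilates of $\chi$.*

*In particular, for nonconstant periodic $\psi\in C_b^1$ we have $1+\Delta_n(\psi)\asymp1+\Delta_n(e)$, and the invariance principle holds for the dilates of $\psi$ if and only if it holds for the empirical characteristic function.*

**Proof.** We may assume $|\psi|,|\chi|\le1$. The almost periodic function $\Psi(y,z)=|\psi(y)-\psi(z)|^2$ is nonnegative and not identically zero, so it has a positive mean value $4c$. Approximate it uniformly within $c$ by
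$$b_0+\sum_{l=1}^Nb_le^{i(\lambda_ly+\lambda_l'z)},\qquad(\lambda_l,\lambda_l')\ne(0,0).$$
Comparing mean values gives $|b_0|\ge3c$.

Let $\nu$ be uniform on $[0,1]$, and let $\sigma^2$ refer to the dilates of $\psi$. Define
$$\gamma_k=\inf\{\gamma:\Pi(\sigma^2\le\gamma)\ge e^{-k}\},\qquad q_k=\min(1,\gamma_k/c).$$
This sequence satisfies (1.9) with $a=\max(1,2/c)$. Hence
$$S_n(q)\le C\big(1+\Delta_n(\psi)\big). \tag{2.1}$$

Let $(s,t)$ be uniform on $\{\sigma^2\le\gamma_k\}$, a set of measure at least $e^{-k}$. Put $h_k(x)=E\Psi(sx,tx)$ and $E_k=\{h_k\le c\}$. Markov's inequality gives $\mu(E_k^c)\le q_k$. By Lemma 1.3 and (2.1), it remains to show that $E_k$ is $k$-simple for the dilates of $\chi$.

Put $\tau_l=\lambda_ls+\lambda_l't$. For $x\in E_k$ the approximation of $\Psi$ gives $\sum_l|b_l|\,|Ee^{i\tau_lx}|\ge c$. Thus
$$w(x):=\frac1N\sum_l|Ee^{i\tau_lx}|^2\ge c'\qquad(x\in E_k),$$
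where $c'>0$ depends only on $\psi$. Each $\tau_l$ has a density bounded by $Ce^k$. Hence $w$ is the characteristic function of a density $p\le Ce^k$ supported in $[-C,C]$.

The last step is a smoothing argument from the theory of random Fourier series; compare [9] and the proof of [7, Theorem 3.5]. For $x_1,\dots,x_r\in E_k$ put $Z(u)=\sum_j\varepsilon_je^{iux_j}$. For $H\ge1$, the contraction principle, Jensen's inequality and Khintchine's inequality give
$$
\begin{aligned}
c'E\sup_{|u|\le H}|Z(u)|&\le E\sup_{|u|\le H}\Big|\int Z(u+v)p(v)\,dv\Big|\\
&\le\Big(Ce^k\int_{|v|\le H+C}E|Z(v)|^{4k}\,dv\Big)^{1/(4k)}\le CH^{1/4}(kr)^{1/2}.
\end{aligned}
$$
Finally write $\chi(y)=\sum_jc_je^{ij\lambda y}$. Since $\sum j^2|c_j|^2<\infty$, we have $\sum|c_j|(1+|j|)^{1/4}<\infty$. Applying the last estimate to each term, with $H=1+|j\lambda|$, shows that $E_k$ is $k$-simple. □

Periodicity cannot be weakened to almost periodicity in the last part of the theorem. This follows from the next result and the examples in Section 3.

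**Corollary 2.2.** *The invariance principle holds for the dilates of every almost periodic $\psi\in C_b^1$ if and only if $\mu$ satisfies condition (c) of Theorem 1.1.*

**Proof.** Only necessity remains to be shown. The almost periodic members of $C_b^1$ form a Banach space under $\|\psi\|_\infty+\|\psi'\|_\infty$, and each $\Delta_n$ is a continuous seminorm on it.

For $R\ge1$, cut $\psi^*$ off smoothly on $R\le|y|\le2R$ and extend it with period $4R$. This can be done so that the resulting functions $\psi^R$ have uniformly bounded norms and $|\psi^R|\le1$. For fixed $n$,
$$\Delta_n(\psi^R-\psi^*)\le4n^{1/2}\mu(|x|>R)\to0\qquad(R\to\infty).$$
If (c) fails, then $\Delta_n(\psi^*)\to\infty$, so the seminorms are not uniformly bounded on the unit ball. The Banach–Steinhaus theorem gives an almost periodic $\psi$ with $\sup_n\Delta_n(\psi)=\infty$. □

For laws with regular tails, even periodicity brings no advantage. The following corollary covers densities with decreasing tails, for which the case $\psi=e$ was studied in [15].

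**Corollary 2.3.** *Suppose that $\mu([j,j+1))=O(|j|^{-\beta})$ for some $\beta>0$. Let $\psi\in C_b^1$ be almost periodic and nonconstant. Then the invariance principle holds for its dilates if and only if (0.2) holds.*

**Proof.** Sufficiency is part of Theorem 1.1. For necessity we may take $\psi=e$, by Theorem 2.1. In the notation of its proof, (2.1) gives $\sum(\gamma_k/k)^{1/2}<\infty$.

Here $h_k=2-2\operatorname{Re}\phi$, where $\phi$ is the characteristic function of $s-t$. This function is 1-Lipschitz, and $\int|\phi|^2\le2\pi e^k$ by Plancherel's theorem. Hence $\{h_k\le1\}\subset\{|\phi|\ge\frac12\}$ meets at most $Ce^k$ cells. Since $\mu(h_k>1)\le\gamma_k$, for every fixed integer $K\ge1$ we get
$$\mu(|x|>2^{Kk})\le\gamma_k+O(e^k2^{-\beta Kk}).$$
Taking $K$ large and using the monotonicity of the tail gives (0.2). □

## 3. Empirical characteristic functions of transformed data

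For a real Lipschitz function $g$, the process $\alpha_n(e^{itg})$ is the empirical characteristic function process of the sample $g(\xi_1),\dots,g(\xi_n)$. Write $\Delta_n[g]$ for its expected supremum. The relevant sequence is obtained from (1.1) by replacing the union with a sum of sets:
$$\tilde q_k=\min_{|J|\le k}\mu\big(\mathbb R\setminus(U_J+V_k)\big).$$
The minimum is attained because $\mu$ is tight.

**Theorem 3.1.** *Fix $0<\delta<1$. For every law $\mu$ the following are equivalent:*

*(a) The invariance principle holds for $\{e^{itg}:0\le t\le1\}$ for every Lipschitz function $g$.*

*(b) The sequence $\sup_t|\alpha_n(e^{itg})|$ is stochastically bounded for every $C^\infty$ function $g$ with $1-\delta\le g'\le1$.*

*(c) $\mu$ is the law of $Y+Z$, where the law of $Y$ satisfies (0.1) and the law of $Z$ satisfies (0.2). The variables $Y$ and $Z$ need not be independent.*

*Moreover, with an absolute constant $C$, for all $\mu$ and $n$,*
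$$C^{-1}S_n(\tilde q)\le1+\sup_{\operatorname{Lip}(g)\le1}\Delta_n[g]\le CS_n(\tilde q). \tag{3.1}$$

**Proof.** We first show that (c) is equivalent to $S(\tilde q)<\infty$. Under (c),
$$\tilde q_k\le P(Y\notin U_J)+P(Z\notin V_k)\qquad(|J|\le k),$$
so the second half of the proof of Lemma 1.2 applies.

Conversely, let $S(\tilde q)<\infty$. Take minimizers $E_k=U_{J_k}+V_k$ and form the sets (1.5). On $\{\xi_1\in A_m\}$ let $Y$ be the least $j\in J_{2^m}$ with $\xi_1\in[j,j+1)+V_{2^m}$, and put $Z=\xi_1-Y$. On this event $Y$ takes at most $2^m$ values and $|Z|\le2^{2^{m+1}}$. The two estimates in the first half of the proof of Lemma 1.2 give (c).

Next, let $g$ be Lipschitz and $|J|\le k$. For $j\in J$ and $x\in[j,j+1)+V_k$, write
$$e^{itg(x)}=e^{itg(j)}e^{it(g(x)-g(j))},\qquad|g(x)-g(j)|\le(2^k+1)\operatorname{Lip}(g).$$
To determine $e^{itg}$ within $\epsilon$ on $U_J+V_k$, it suffices to specify the at most $k$ numbers $e^{itg(j)}$ within $\epsilon/2$, and $t$ within a constant multiple of $2^{-k}\epsilon$. Thus (1.6) holds with a constant depending only on $\operatorname{Lip}(g)$. Lemma 1.3 gives the upper bound in (3.1) and the implication (c) ⇒ (a). The implication (a) ⇒ (b) is clear.

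For the remaining assertions we choose $g$ at random. Let $\kappa_0$ be a nonzero $C^\infty$ function supported in $(0,1)$, with $0\le\kappa_0\le\delta$, and put $\beta=\int\kappa_0$. Let the $\zeta_j$ be independent and uniform on $\{0,1\}$, and define
$$g(0)=0,\qquad g'(x)=1-\sum_j\zeta_j\kappa_0(x-j).$$
Take $\omega=(\zeta_j)$ and let $\nu$ be uniform on $[0,1]$.

Suppose that $\mu(E^c)<\tilde q_k$. Then $E$ is contained in no set $U_J+V_k$ with $|J|\le k$. Choosing points successively, we find $k$ points of $E$ with mutual distances greater than $2^k$. Keep $N=\lceil k/2\rceil$ of them on one side of the origin, ordered by increasing modulus.

At least $2^k-1$ whole cells lie between $x_{l-1}$ and $x_l$. Their variables $\zeta_j$ do not affect $g(x_1),\dots,g(x_{l-1})$, and each enters $g(x_l)$ with coefficient $\pm\beta$. With $u=s-t$ we therefore have, for $l\ge2$,
$$\big|E\big(e^{iug(x_l)}\mid g(x_1),\dots,g(x_{l-1})\big)\big|\le|\cos(\beta u/2)|^{2^k-1}\le e^{-\beta^2u^2(2^k-1)/8}.$$
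For large $k$ this is at most $1/2$ whenever $|u|\ge2^{-k/3}$.

Since $e^{-2v}\le1-v/3$ on $[0,2]$,
$$\exp\big(-|e^{isg(x_l)}-e^{itg(x_l)}|^2\big)\le1-\tfrac13\big(1-\cos(ug(x_l))\big). \tag{3.2}$$
For the above $u$, the conditional expectation of the right-hand side is at most $5/6$. So for large $k$ the integral in (1.12) is at most
$$2^{1-k/3}+(5/6)^{N-1}.$$
Hence (1.12) holds for all $k$, with $a$ depending only on $\beta$. Lemmas 1.5 and 1.4 give the lower bound in (3.1), on taking $\delta=1/2$. For any $\delta$, they also show that almost every $g$ violates (b) when $S(\tilde q)=\infty$. □

A mixture is a sum in which one of the two terms is always zero. Thus the condition of Theorem 1.1 implies that of Theorem 3.1, which in turn implies the invariance principle for the empirical characteristic function. Neither implication can be reversed. In both examples below, $\mu$ spreads mass $2^{-m}$ uniformly over a set $B_m$ of $4^m$ points, $m\ge1$.

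First take $B_m=2^{4^m}+\{1,\dots,4^m\}$. Putting $Y=2^{4^m}$ on $B_m$ shows that condition (c) of Theorem 3.1 holds. On the other hand, the sequence (1.1) satisfies $q_k\ge2^{-m-1}$ for $k=4^m/2$. Hence $S(q)\ge\sup_k(kq_k)^{1/2}=\infty$, and $\mu$ is not a mixture of the required kind.

Next let $B_m$ consist of the numbers $H_m^2p$, where $p$ runs through the first $4^m$ primes and the integers $H_m$ increase rapidly. On $B_m$ we have $e^{itx}=z^p$, with $z=e^{itH_m^2}$ and $p\le16^m$. By (1.6), the set $B_m$ is $m$-simple. Since $\sum(m2^{-m})^{1/2}<\infty$, Lemma 1.3 shows that the empirical characteristic function process converges.

Now pass to the square roots of the data, by taking $g(x)=\max(x,1)^{1/2}$. The numbers $\sqrt p$ are rationally independent. By the Kronecker–Weyl theorem and (3.2), we can choose $H_m$ so large that
$$\int_0^1\!\!\int_0^1\exp\Big(-\sum_{x\in D}|e^{is\sqrt x}-e^{it\sqrt x}|^2\Big)ds\,dt\le2(2/3)^{|D|}\qquad\text{for all }D\subset B_m.$$
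Put $q_k=2^{-m-1}$ for $4^{m-1}/2<k\le4^m/2$. Every $E$ with $\mu(E^c)<q_k$ contains $k$ points of $B_m$, so Lemma 1.5 applies to this sequence. Since $S(q)=\infty$, Lemma 1.4 shows that the empirical characteristic function process of $\sqrt{\xi_1},\sqrt{\xi_2},\dots$ is not even stochastically bounded, although that of $\xi_1,\xi_2,\dots$ converges.
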